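\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\balpha}{{\bm{\alpha}}}
\newcommand{\rfl}{\rho_{\mathrm{floor}}}
\newcommand{\rinv}{\rho_{\mathrm{inv}}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Proof of Explicit Super-Expressive Approximation for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Li, Wang and Wang showed that fixed-size networks with floor, ReLU, squared ReLU and reciprocal activations approximate Lipschitz and H\"older-smooth functions on $[0,1]^D$, with explicit bounds on the parameters. Their proof recovers quantized data exactly, using G\"odel's coprime moduli and the Chinese Remainder Theorem. We give a shorter proof that recovers real data approximately, as the fractional parts of $K/(Z+1),\dots,K/(Z+n)$, where the integer $K$ is given by a single Lagrange-type sum. Coprimality, the Chinese Remainder Theorem, rational bit lengths and sign recovery all drop out. The networks also become smaller: width $\max\{D,2\}$ and depth $4$ suffice for Lipschitz targets, and width $\max\{2D,\,D+4\binom{D+r}{r}\}$ and depth $r+4$ suffice for targets in $C^{r,\gamma}_A$. We recover both parameter bounds with their explicit constants, after a necessary correction for large error tolerances.
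\end{abstract}

\noindent\textbf{Keywords:} Super-expressive approximation, parameter magnitude, fractional parts, Lagrange interpolation, H\"older-smooth functions

\section{Introduction}

\subsection{Background and Our Result}

A ReLU network has to grow as the error tolerance $\varepsilon$ shrinks \citep{yarotsky2017}. With super-expressive activations, one architecture serves every target and every tolerance, and only the parameters change \citep{maiorov1999,yarotsky2021,zhang2022}. One then wants to know how large the parameters become. \citet{fan2026} gave explicit bounds for networks built from floor, ReLU, squared ReLU and reciprocal neurons. For targets of smoothness $r+\gamma$ on $[0,1]^D$, their largest parameter $\cP$ satisfies $\log_2\cP=O(\varepsilon^{-2D/(r+\gamma)}\log(1/\varepsilon))$.

Their proof stores the data of each grid cell as an exact remainder $K\bmod p$, and most of its work goes into making this exact. The moduli are made pairwise coprime so that the Chinese Remainder Theorem (CRT) applies. The remainder $K-p\lfloor K/p\rfloor$ calls for a multiplication module. For smooth targets, the Taylor coefficients are replaced by rationals of controlled bit length and put over a common denominator, and a second decoder restores their signs.

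An approximation theorem does not need exact storage. We store a real number approximately, as the fractional part of $K/p$. Consecutive integers can then serve as the moduli, and decoding takes one subtraction after the floor. One lemma with a proof of a few lines (Lemma~\ref{lem:fit}) replaces all the steps just listed. It yields both theorems of \citet{fan2026}, with no new activation:

\begin{itemize}
\item \textbf{Lipschitz targets (Theorem~\ref{thm:lip}).} Width $\max\{D,2\}$ and depth $4$ suffice, in place of $\max\{D,4\}$ and $5$. The squared ReLU is not used.
\item \textbf{H\"older-smooth targets (Theorem~\ref{thm:holder}).} With $N=\binom{D+r}{r}$, width $\max\{2D,D+4N\}$ and depth $r+4$ suffice, in place of $\max\{2D,D+5N+1\}$ and $r+9$. For $\varepsilon\le1/2$, the constant in the parameter bound is halved.
\end{itemize}

Our theorems cover the same tolerances as the originals. They imply the parameter bounds exactly as printed in \citet{fan2026} for $\varepsilon\le2$ and $\varepsilon\le2^{-1/2}$, respectively. Some such restriction is unavoidable, because at large tolerances both printed bounds fail for constant targets (Remark~\ref{rem:range}).

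\subsection{Related Work}

\textbf{Fitting values by fractional parts.}
Fitting a finite table with one large weight and a periodic function is the method of \citet{yarotsky2021} and \citet{zhang2022}. The former combines a floor grid with a fractional part, and the latter applies a triangle wave to $w/(\pi+k)$. Our decoder has the same shape. In those works the weight comes from the density of an irrational winding, which gives no bound on it. \citet{beknazaryan2021} obtained a bound from an effective Kronecker theorem and a specially designed activation.

\medskip
\noindent\textbf{Storing a table in one integer.}
The closest relative of Lemma~\ref{lem:fit} that we know is Corollary~6 of \citet{lurwer2007}. It computes any finite integer sequence exactly in a constant number of operations, by interpolating the sequence and applying an algorithm of Bshouty that divides by $Z-x$ for a large $Z$. The sum in our lemma is the classical one from Lagrange interpolation and from the textbook proof of the CRT, with rounding in place of modular inversion.

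When an exponential activation is available, one can instead read off digits \citep{shen2021}. In this way \citet{cheng2026} obtain hidden widths $(D,1,2)$, as in our Theorem~\ref{thm:lip}, with $O(\varepsilon^{-D/\gamma}\log(1/\varepsilon))$ bits for smoothness $\gamma\le1$. \citet{li2026} reach the optimal order $\log\cP=\Theta(\varepsilon^{-D/\gamma})$ for approximation in $L^p$, $p<\infty$. These rates are better, but they rely on activations outside the four allowed here, so they do not give the theorems of \citet{fan2026}.

\medskip
\noindent\textbf{Grids and local polynomials.}
The rest of our argument is standard and is shared with \citet{fan2026}: addressing cells with floor neurons \citep{shen2021}, Taylor expansion on each cell \citep{yarotsky2017,lu2021}, and exact multiplication with squared ReLUs \citep{li2020}.

\section{Preliminaries}

Throughout, $\Omega=[0,1]^D$, and $\{t\}=t-\lfloor t\rfloor$ is the fractional part of $t$. Multi-indices are written $\balpha$, and empty products equal $1$.

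\begin{definition}[Target Classes]
Let $A>0$, let $r\ge0$ be an integer and let $\gamma\in(0,1]$. The class $C^{r,\gamma}_A(\Omega)$ consists of the functions $f\in C^r(\Omega)$ such that
\[
|\partial^\balpha f(\x)-\partial^\balpha f(\y)|\le A\|\x-\y\|_\infty^\gamma
\qquad(\x,\y\in\Omega,\ |\balpha|=r).
\]
We write $\operatorname{Lip}_A(\Omega)=C^{0,1}_A(\Omega)$.
\end{definition}

\begin{definition}[Activations]
The four activations are $\rfl(t)=\lfloor t\rfloor$, $\rho_1(t)=\max\{t,0\}$, $\rho_2(t)=\rho_1(t)^2$, and the function $\rinv$ equal to $1/t$ for $t\ge1$ and to $2-t$ for $t<1$.
\end{definition}

Since $\rho_2(t)+\rho_2(-t)=t^2$, four neurons multiply two real numbers:
\begin{equation}\label{eq:mult}
ut=\tfrac14\bigl(\rho_2(u+t)+\rho_2(-u-t)-\rho_2(u-t)-\rho_2(t-u)\bigr).
\end{equation}

\begin{definition}[Networks]
A network of \emph{depth} $L$ is a composition of $L-1$ hidden layers and an affine output layer. Each hidden neuron applies one of the four activations to an affine function of the preceding layer. The \emph{width} is the largest number of neurons in a layer, counting those that only pass a value on. The \emph{parameter magnitude} $\cP$ is the largest absolute value of a weight or bias.
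\end{definition}

This is how \citet{fan2026} count. Our networks can be padded to exactly their sizes with idle neurons and with layers computing $t=\rho_1(t)-\rho_1(-t)$. Doing so does not affect any of the bounds below.

\section{Approximation of Lipschitz Functions}\label{sec:lip}

We start with a network that looks up one real number for each cell of a grid. It settles the Lipschitz case, and Section~\ref{sec:holder} reuses it unchanged.

\begin{theorem}[Lipschitz Targets]\label{thm:lip}
Let $f\in\operatorname{Lip}_A(\Omega)$ and $\varepsilon>0$. Put $B=\|f\|_{L^\infty(\Omega)}$, $M=\lceil2A/\varepsilon\rceil$, $J=\lceil4B/\varepsilon\rceil$ and $n=M^D$. There is a network $\Phi$ of width $\max\{D,2\}$ and depth $4$, with activations $\rfl$, $\rho_1$ and $\rinv$, such that $|\Phi-f|\le\varepsilon$ everywhere on $\Omega$ and
\begin{equation}\label{eq:lip}
\cP(\Phi)\le\max\Bigl\{2B,\ \prod_{k=1}^n(J\,n!+k)\Bigr\}.
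\end{equation}
In particular, for $\varepsilon\le2$ we have the bound of \citet[Theorem~1]{fan2026},
\begin{equation}\label{eq:lip-old}
\cP(\Phi)\le\prod_{k=1}^n\bigl(1+k(J+1)\,n!\bigr).
\end{equation}
\end{theorem}

\subsection{Idea of the Construction in Theorem~\ref{thm:lip}}\label{sec:idea}

Fix $B>0$ and positive integers $M$ and $J$, and set
\[
n=M^D,\qquad Z=J\,n!,\qquad Q=\prod_{k=1}^n(Z+k).
\]
The construction has three steps, one for each hidden layer.

\emph{1. Locate the cell.}
Let $\lambda=M-\frac12$. For $\x\in\Omega$, the first layer computes $m_d=\rfl(\lambda x_d)$ for $d=1,\dots,D$. Since $\lambda<M$, each $m_d$ lies in $\{0,\dots,M-1\}$, even when $x_d=1$. We number the cells by
\[
k=k(\x)=1+\sum_{d=1}^DM^{d-1}m_d\in\{1,\dots,n\}.
\]
The number $k$ determines $m_1,\dots,m_D$, and hence the point $\z_k$ with coordinates $(m_d+\frac12)/\lambda$. This point lies in $\Omega$, and
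\begin{equation}\label{eq:cell}
\|\x-\z_{k(\x)}\|_\infty\le\frac1{2\lambda}\le\frac1M.
\end{equation}

\emph{2. Take one reciprocal.}
The second layer is the single neuron
\[
v=\rinv\bigl(Z+k(\x)\bigr)=\frac1{Z+k(\x)}.
\]

\emph{3. Take a fractional part.}
For an integer $0\le K<Q$, the third layer consists of $\rho_1(Kv)$ and $\rfl(Kv)$. The output is
\begin{equation}\label{eq:net}
\Phi_K(\x)=2B\bigl(\rho_1(Kv)-\rfl(Kv)\bigr)-B
=2B\Bigl\{\frac{K}{Z+k(\x)}\Bigr\}-B.
\end{equation}

It remains to choose $K$. Adding $Q/(Z+k)$ to $K$ moves the $k$th fractional part by a small nonzero step modulo $1$ and leaves the others unchanged. The $n$ values can therefore be set independently, as we now verify.

\subsection{Proof of Theorem~\ref{thm:lip}}

\begin{lemma}[Prescribing fractional parts]\label{lem:fit}
For any $y_1,\dots,y_n\in[0,1]$ there is an integer $0\le K<Q$ such that
\[
\Bigl|\Bigl\{\frac K{Z+k}\Bigr\}-y_k\Bigr|\le\frac1J\qquad(k=1,\dots,n).
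\]
\end{lemma}

\begin{proof}
Put $Q_k=\prod_{j\ne k}(Z+j)$ and $w_k=\prod_{j\ne k}(j-k)$, where $j$ runs from $1$ to $n$. Then $1\le|w_k|=(k-1)!\,(n-k)!\le n!$. The multiples of $w_k$ in $[0,Z+k)$ come within $|w_k|$ of every point of $[0,Z+k]$. Let $a_kw_k$, with $a_k\in\mathbb Z$, be such a multiple within $|w_k|$ of $(Z+k)y_k$, and set
\[
K=(a_1Q_1+\dots+a_nQ_n)\bmod Q.
\]
Modulo $Z+k$ we have $Q_k\equiv w_k$ and $Q_j\equiv0$ for $j\ne k$, so $K\equiv a_kw_k$. Hence $\{K/(Z+k)\}=a_kw_k/(Z+k)$, which is within $n!/Z=1/J$ of $y_k$.
\end{proof}

Given $c_1,\dots,c_n\in[-B,B]$, apply the lemma to $y_k=(c_k+B)/(2B)$. By \eqref{eq:net}, the resulting integer $0\le K<Q$ satisfies
\begin{equation}\label{eq:table}
|\Phi_K(\x)-c_{k(\x)}|\le 2B/J\qquad(\x\in\Omega).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
If $B=0$, take the zero network. Otherwise let $\Phi=\Phi_K$, with $K$ chosen for the values $c_k=f(\z_k)$. Its hidden layers have widths $D$, $1$ and $2$.

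\underline{Error.} By \eqref{eq:cell} and \eqref{eq:table}, $|\Phi(\x)-f(\x)|\le A/M+2B/J\le\varepsilon$.

\underline{Parameter magnitude.} The hidden layers use the parameters $\lambda$, $M^{d-1}$, $Z+1$ and $K$. All are at most $Q$, because $n\le Z<Q$. The output layer uses $\pm2B$ and $-B$. This proves \eqref{eq:lip}. If $\varepsilon\le2$, then $2B\le J\le Q$, and \eqref{eq:lip-old} follows from $J\,n!+k\le k(J+1)\,n!$.
\end{proof}

\section{Approximation of H\"older-Smooth Functions}\label{sec:holder}

The lookup \eqref{eq:table} accepts real numbers of either sign. We can therefore store Taylor coefficients as they are and multiply each by its monomial.

\begin{theorem}[H\"older-Smooth Targets]\label{thm:holder}
Let $f\in C^{r,\gamma}_A(\Omega)$ and $\varepsilon\in(0,1)$. Put $s=r+\gamma$,
\[
N=\binom{D+r}{r},\quad
B=\max_{|\balpha|\le r}\|\partial^\balpha f\|_{L^\infty(\Omega)},\quad
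\kappa=\Bigl(\frac{2AD^r\,\Gamma(\gamma+1)}{\Gamma(s+1)}\Bigr)^{1/s},
\]
and
\[
C=2(1+\kappa)^{2D}\Bigl[N\bigl(2+2\log_2(2N)+\log_2(B+1)\bigr)+\tfrac Ds+D\log_2(1+\kappa)\Bigr].
\]
There is a network $\Psi$ of width at most $\max\{2D,D+4N\}$ and depth $r+4$ such that $|\Psi-f|\le\varepsilon$ everywhere on $\Omega$ and
\begin{equation}\label{eq:holder}
\log_2\cP(\Psi)\le\tfrac12\,C\,\varepsilon^{-2D/s}\max\{1,\log_2(1/\varepsilon)\}.
\end{equation}
In particular, for $\varepsilon\le2^{-1/2}$ we have the bound of \citet[Theorem~2]{fan2026},
\begin{equation}\label{eq:holder-old}
\log_2\cP(\Psi)\le C\,\varepsilon^{-2D/s}\log_2(1/\varepsilon).
\end{equation}
\end{theorem}

\begin{proof}
Again we may assume $B>0$. Use the construction of Section~\ref{sec:idea} with
\[
M=\lceil\kappa\,\varepsilon^{-1/s}\rceil,\qquad J=\lceil4NB/\varepsilon\rceil.
\]
For each of the $N$ multi-indices with $|\balpha|\le r$, choose $K_\balpha$ as in \eqref{eq:table} for the values $c_{\balpha,k}=\partial^\balpha f(\z_k)/\balpha!\in[-B,B]$. For $\x\in\Omega$ write $k=k(\x)$ and $\h=\x-\z_k$, and define
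\[
\Psi(\x)=\sum_{|\balpha|\le r}\Phi_{K_\balpha}(\x)\,\h^\balpha.
\]

\underline{Error.}
Let $\phi(t)=f(\z_k+t\h)$ for $t\in[0,1]$. The derivative $\phi^{(r)}(t)$ is a sum of $D^r$ terms $h_{d_1}\cdots h_{d_r}\,\partial_{d_1}\cdots\partial_{d_r}f(\z_k+t\h)$. Since $\|\h\|_\infty\le1/M$ by \eqref{eq:cell},
\[
|\phi^{(r)}(t)-\phi^{(r)}(0)|\le AD^rM^{-s}t^\gamma.
\]
Integrating $r$ times from $0$ and setting $t=1$ gives the Taylor estimate
\[
\Bigl|f(\x)-\sum_{|\balpha|\le r}c_{\balpha,k}\,\h^\balpha\Bigr|
\le\frac{AD^rM^{-s}}{\prod_{j=1}^r(\gamma+j)}
=\frac12\Bigl(\frac\kappa M\Bigr)^s\le\frac\varepsilon2.
\]
By \eqref{eq:table} and $|\h^\balpha|\le1$, replacing every $c_{\balpha,k}$ by $\Phi_{K_\balpha}(\x)$ changes the sum by at most $2NB/J\le\varepsilon/2$. Thus $|\Psi(\x)-f(\x)|\le\varepsilon$.

\underline{Width and depth.}
Write $\h^\balpha=t_{\balpha,1}\cdots t_{\balpha,r}$, where each factor is one of $1,h_1,\dots,h_D$. Put $u_{\balpha,0}=\Phi_{K_\balpha}(\x)$ and $u_{\balpha,j}=u_{\balpha,j-1}\,t_{\balpha,j}$. The layers are as follows, with $1\le d\le D$, $|\balpha|\le r$ and $1\le j\le r$.
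\begin{center}
\begin{tabular}{cllc}
\toprule
Layer & Computed & Carried by $\rho_1$ & Width\\
\midrule
$1$ & $m_d=\rfl(\lambda x_d)$ & $x_d$ & $2D$\\
$2$ & $v=\rinv(Z+k)$ & $1+h_d$ & $D+1$\\
$3$ & $\rho_1(K_\balpha v),\ \rfl(K_\balpha v)$ & $1+h_d$ & $D+2N$\\
$3+j$ & $\rho_2(\pm u_{\balpha,j-1}\pm t_{\balpha,j})$ & $1+h_d$ & $D+4N$\\
$r+4$ & $\Psi=\sum_\balpha u_{\balpha,r}$ & & $1$\\
\bottomrule
\end{tabular}
\end{center}
The carried values are nonnegative, and $1+h_d=1+x_d-(m_d+\frac12)/\lambda$ is affine in layer~$1$. By \eqref{eq:net} and \eqref{eq:mult}, $u_{\balpha,j}$ is affine in layer $3+j$ for $0\le j\le r$. So the table describes a network of the stated size.

\underline{Parameter magnitude.}
In absolute value, every parameter is at most one of $n$, $Z+1$, $K_\balpha$, $2B$, $B+1$ and $2$. The last three are at most $J+1\le Q$, so $\cP(\Psi)\le Q$. Each of the $n$ factors of $Q$ is at most $(J+1)n^n$, and hence
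\[
\log_2\cP(\Psi)\le n^2\log_2\bigl((J+1)n\bigr).
\]
We have $n\le(1+\kappa)^D\varepsilon^{-D/s}$ and $J+1\le4N(B+1)/\varepsilon$. With $\ell=\max\{1,\log_2(1/\varepsilon)\}$, the right side is therefore at most
\[
(1+\kappa)^{2D}\Bigl[2+\log_2(2N)+\log_2(B+1)+\tfrac Ds+D\log_2(1+\kappa)\Bigr]\varepsilon^{-2D/s}\,\ell.
\]
Comparing term by term with $C$ gives \eqref{eq:holder}. If $\varepsilon\le2^{-1/2}$, then $\ell\le2\log_2(1/\varepsilon)$, which gives \eqref{eq:holder-old}.
\end{proof}

\begin{remark}[Large tolerances]\label{rem:range}
\citet{fan2026} state \eqref{eq:lip-old} for all $\varepsilon>0$ and \eqref{eq:holder-old} for all $\varepsilon\in(0,1)$. No construction can achieve either bound on the whole of that range. Fix $D$, $r$, $\gamma$ and $A$. The activations are bounded on bounded sets, so there is an $R\ge\max\{1,A\}$ such that every network of their two sizes with $\cP\le10$ is bounded by $R$ on $\Omega$. Approximating the constant $f\equiv4R$ within any $\varepsilon\le2R$ then forces $\cP>10$. But at $\varepsilon=2R$ we have $M=1$ and $J=8$, so the right side of \eqref{eq:lip-old} equals $10$. For the same $f$, the right side of \eqref{eq:holder-old} tends to $0$ as $\varepsilon\to1$. The maxima in \eqref{eq:lip} and \eqref{eq:holder} correct these two defects.
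\end{remark}

\section{Conclusion}

Both approximation theorems of \citet{fan2026} follow from Taylor's formula and one fact: the fractional parts of $K/(Z+1),\dots,K/(Z+n)$ can be set independently to within $n!/Z$. Giving up exact decoding shortens the proof and removes one layer in the Lipschitz case and five in the smooth case. Their intermediate result on the exact representation of rational gridwise polynomials is not needed, and we have not reproved it. The exponent $2D/(r+\gamma)$ is unchanged, because $Q$ is still a product of $n$ integers, each larger than $n!$.

\end{document}
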